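# Prior-Free Price Discrimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider third-degree price discrimination with a market designer who wants to maximize buyer surplus but does not know the distribution of valuations, the seller's cost, or what the seller already knows about the buyer. The benchmark is the surplus $U^*$ of Bergemann, Brooks and Morris (2015), which a designer who knows all three can attain. Our main result is that, with $n$ buyer types, one explicit signaling scheme always gives the buyer at least $(U^*-\varepsilon W)/\ln(en^2/\varepsilon)$, where $W$ denotes the gains from trade. The scheme depends only on $n$ and $\varepsilon$. For a fixed set of valuations, its factor is optimal up to an additive constant. When valuations range over $[1,H]$ and the additive loss is at most a fraction $\varepsilon\le 1/10$ of the mean valuation, the optimal factor is $\Theta(\log(1/\varepsilon)+\log\log\log H)$. The triple logarithm is unavoidable even when the designer knows everything except the realization of the seller's private signal.

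## 1 Introduction

Bergemann, Brooks and Morris (2015, henceforth BBM) study a seller who posts a price, a buyer, and a market designer who observes the buyer's valuation and commits to a signal about it. The seller can ignore the signal. Hence the buyer's surplus $U$ is at most $U^*=W-\Pi$, the gains from trade minus the monopoly profit. BBM prove that some signal attains this bound.

Their signal makes the seller exactly indifferent between prices. To build it, the designer must know the distribution of valuations, the seller's cost, and the seller's own information about the buyer. Arieli, Babichenko, Madmon and Tennenholtz (2024) remove the second requirement. For a known prior and a seller with no information of her own, they bound the regret $U^*-U$ by $U^*(0)/e$, where $U^*(0)$ is the benchmark at zero cost. After a change of parameter, their Proposition 2 says that for each $\Lambda\ge1$ some signal satisfies
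$$U^*-\Lambda U\le e^{-\Lambda}\,U^*(0)\quad\text{for every cost.}\tag{1}$$
Thus conceding a factor $\Lambda$ makes the additive loss exponentially small. They leave the competitive ratio as an open problem.

A designer who is unsure of a seller's cost is unlikely to know her customer data, and this second uncertainty is much richer. A cost is one number, whereas private data can give the seller any belief at all. A robust signal must then work for every prior at once. We ask how much of the BBM surplus such a signal can deliver.

Our main result (Theorem 1) is that the exponential rate in (1) survives. Suppose there are $n$ buyer types. The designer announces a random score for each type. The true type's score is uniform on $[0,\Lambda]$, the other scores are standard exponential, and all scores are capped at $\Lambda-1$. Then
$$U^*-\Lambda U\le n^2e^{1-\Lambda}\,W\tag{2}$$
for every prior, every cost, every private signal of the seller, and every tie-breaking rule. The scheme does not even use the numerical valuations. Bound (2) is informative once $\Lambda>1+2\ln n$. It does not improve on (1) where (1) applies.

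For every fixed set of at least two valuations, the rate $e^{-\Lambda}$ is optimal. The $\log n$ term is also necessary for schemes that ignore the numerical valuations (Theorem 2). Over markets with $U^*\ge\theta W$ on a fixed finite set of valuations, the optimal competitive ratio is $(1+o(1))\ln(1/\theta)$ as $\theta\to0$ (Corollary 1). The lower bound uses a single known prior. To first order, then, knowing nothing about the market is no worse than not knowing the cost in the worst known market.

We then let valuations range over an interval $[1,H]$ and measure the additive loss relative to the mean valuation. The optimal factor is $\Theta(\log(1/\varepsilon)+\log\log\log H)$ (Theorems 3 and 4). The lower bound reveals a limit of the BBM theorem. As $H$ grows, there are sellers whose private data earn them a vanishing share of the gains from trade, yet against whom every signal leaves the buyer a vanishing share as well. The constants in these two theorems are large, so their content is asymptotic.

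**Techniques.** A signal multiplies the probability of each type by a random likelihood. Our main tool is an inequality about such multipliers. *If the mass of each type is multiplied by an independent equal-revenue random variable, then the expected buyer surplus under plain monopoly pricing is at least the BBM surplus of the original market.* Equal-revenue variables have infinite mean, so we must truncate them, and $\Lambda$ is the truncated mean.

For an interval of valuations, we combine this inequality with sparse multipliers at doubly exponential scales. For the matching lower bound, we hide the seller's belief at a random location and scale. At most scales, a fixed signal cannot treat the high and low parts of that belief differently.

**Paper structure.** Section 2 recalls the BBM benchmark. Section 3 presents the model and the main result, and Section 4 proves tightness. Section 5 treats an interval of valuations. Section 6 gives two extensions and Section 7 concludes. The lemmas are proved in the appendix.

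### 1.1 Related Work

**Third-degree price discrimination.** The closest work is Arieli et al. (2024). We adapt their criterion, and our two-type lower bound uses their adversary, which is related to that of Bergemann and Schlag (2008). Deng, Li, Tang and Zhang (2026) characterize the attainable outcomes when the cost is private and has a known distribution. Bergemann, Heumann and Wang (2026) find the buyer-optimal segmentation when the seller screens by quality. Ichihashi and Smolin (2025) study a seller with a private signal about the buyer, drawn from a known distribution. In all of these papers the designer knows the prior.

Cummings, Devanur, Huang and Wang (2020) let the designer learn the market from samples, while our schemes use none. Tekdir (2026) studies welfare limits for an unknown market within the BBM model, where a segmentation is defined relative to the market. We know of no earlier guarantee against the BBM benchmark for a signal that is independent of the prior.

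**Robust Bayesian persuasion.** Dworczak and Pavan (2022) allow the receiver unknown additional information, and Kosterina (2022) allows unknown beliefs. Both evaluate signals by worst-case payoffs. Babichenko, Talgam-Cohen, Xu and Zabarnyi (2022) minimize regret against a receiver with two actions and unknown utilities, under a known prior.

**Related techniques.** Our inequality resembles the diversification inequality for Pareto variables of Chen, Embrechts and Wang (2025), although we do not use their result. Finding a nearly homogeneous block by choosing its scale at random is a known martingale idea; see Drucker (2013).

## 2 Preliminaries: Known Market and Known Seller

Let $B\subset(0,\infty)$ be the set of possible valuations. A *market* is a finitely supported nonnegative measure $x$ on $B$, and a *prior* is a market of mass one. The seller has a cost, or outside option, $s\ge0$. The buyer buys whenever his valuation is at least the price. Define
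$$V(x)=\sum_b b\,x(b),\qquad W(x,s)=\sum_b(b-s)^+x(b),\qquad \Pi(x,s)=\max_{p}\,(p-s)\,x([p,\infty)).$$
Let $S(x,s)$ and $\bar S(x,s)$ be the buyer surplus at the highest and at the lowest optimal price, respectively. Both are zero if $W(x,s)=0$. We omit $s$ when it is fixed.

BBM show that when the prior $q$ and the cost $s$ are known, and ties favor the buyer, the largest buyer surplus attainable by a signal is
$$U^*(q,s)=W(q,s)-\Pi(q,s).$$
We use this formula for all markets. All these quantities are homogeneous of degree one in the market, so we may rescale masses freely.

The function $U^*$ is *monotone* in the market. Indeed, adding a unit of mass at $b$ raises $W$ by $(b-s)^+$ and raises the profit from any price by at most that much.

## 3 Prior-Free Price Discrimination

A *scheme* $\sigma$ assigns a distribution over signals to each $b\in B$. The seller knows $q$, $s$ and $\sigma$, observes the signal, and posts an optimal price. Let $U(\sigma;q,s)$ be the expected buyer surplus. Our results hold for every tie-breaking rule. For $\Lambda\ge1$, the *overall regret* is
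$$R_\Lambda(B)=\inf_\sigma\ \sup_{q,s}\ \frac{U^*(q,s)-\Lambda\,U(\sigma;q,s)}{V(q)}.$$

**Informed sellers.** Suppose the seller has a private type $\tau$, arbitrarily correlated with $b$, which determines her cost $s_\tau$ and her belief $q_\tau$. The designer's signal is independent of $\tau$ given $b$. A scheme then yields $\mathbb E\,U(\sigma;q_\tau,s_\tau)$, while a designer who observed $\tau$ could obtain $\mathbb E\,U^*(q_\tau,s_\tau)$. By averaging, any linear inequality among $U$, $U^*$, $W$ and $V$ that holds for all $(q,s)$ also holds for all informed sellers.

**Schemes as multipliers.** Let $k:B\to\mathbb R_+$ be a random function with $\mathbb E\,k(b)=M\in(0,\infty)$ for all $b$. It defines a scheme: when the valuation is $b$, draw $k$ from its law reweighted by $k(b)/M$, and announce $k$. The seller's posterior is proportional to the market $kq$, where $(kq)(b)=k(b)q(b)$. Hence
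$$\mathbb E\,S(kq,s)\le M\cdot U(\sigma;q,s)\le\mathbb E\,\bar S(kq,s).\tag{3}$$

Conversely, restrict any scheme to $n$ valuations. Let $k(b)$ be the density of the signal given $b$ with respect to the average of the $n$ signal distributions. Then (3) holds with $M=1$, and the $n$ entries of $k$ have average one almost surely.

**Definition 1.** The *score scheme* $\sigma_\Lambda$ draws an independent score for each of the $n$ types. The true type's score is uniform on $[0,\Lambda]$, and every other score is exponential with mean one. Each score is capped at $\Lambda-1$, and the vector of scores is announced.

**Theorem 1.** *Let $|B|=n$ and $\Lambda\ge1$. For every prior $q$ on $B$ and every cost $s$,*
$$U^*(q,s)-\Lambda\,U(\sigma_\Lambda;q,s)\le n^2e^{1-\Lambda}\,W(q,s).$$

Taking $\Lambda=\ln(en^2/\varepsilon)$, for $0<\varepsilon\le1$, gives the guarantee in the abstract.

Call a random variable $k\in[1,L]$ *equal-revenue with cap $L$* if $\Pr(k\ge t)=1/t$ for $1\le t\le L$. Its mean is $1+\ln L$. The proof of the theorem rests on the next lemma. For use in Section 5, it lets neighboring valuations share a multiplier.

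**Lemma 1.** *Fix a cost $s$ and a nonzero market $q$ supported above $s$. Partition the valuations into finitely many intervals, called cells, and let $q^i$ be the restriction of $q$ to cell $i$. Let the $k_i$ be independent and equal-revenue with cap $L$, and set $x=\sum_ik_iq^i$.*

*Let $\Delta(x)$ be the sum of $(b-s)x(b)$ over the valuations $b$ that lie below the highest optimal price of $x$ and in the same cell as that price. Then*
$$\mathbb E\,[S(x)+\Delta(x)]\ \ge\ U^*(q)-\sum_iW(q^i)\,\Pr\big(W(x)\ge L\,\Pi(q^i)\big).\tag{4}$$
*For $L=\infty$, the inequality holds without the last sum.*

When each cell holds one valuation, $\Delta=0$. With no cap, the lemma then reads
$$\mathbb E\,S(kq)\ge U^*(q).$$
Equality holds, for example, when there are two valuations and the higher one is the monopoly price.

To see why the inequality is true, reveal the multipliers from the highest type down. Keep an account consisting of the current buyer surplus plus the deadweight loss of the unrevealed types. The account starts at $U^*(q)$ and ends at $S(kq)$. Revealing an excluded type removes its deadweight loss $r$ from the account. However, with probability $1/t$ its multiplier passes the threshold $t$ at which the seller cuts her price, and the account then gains at least $tr$. The bet is at least fair *whatever the threshold is*. This is why the designer does not need to know the market.

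**Proof of Theorem 1.** Let $L=e^{\Lambda-1}$, and let $z_1,\dots,z_n$ be independent standard exponential scores capped at $\Lambda-1$. The variables $k_i=e^{z_i}$ are equal-revenue with cap $L$ and have mean $\Lambda$. The capped uniform score has density $e^z/\Lambda$ with respect to the capped exponential score, including at the atom. Thus $\sigma_\Lambda$ is the scheme defined by the multipliers $k$, and (3) gives $\Lambda U\ge\mathbb E\,S(kq)$.

Valuations at most $s$ affect none of the quantities in the theorem, so discard them. If nothing remains, the claim is trivial. Otherwise apply Lemma 1 with one valuation per cell, and write $r_i=W(q^i)=\Pi(q^i)$. Since $W(kq)\le W(q)\max_jk_j$, a union bound gives
$$r_i\Pr\big(W(kq)\ge Lr_i\big)\le\frac{nW(q)}{L}.$$
Summing over $i$ yields $\mathbb E\,S(kq)\ge U^*(q)-n^2W(q)/L$. ∎

## 4 Tightness in the Case of Finitely Many Types

**Theorem 2.** *Let $n\ge2$ and $\Lambda\geq 1$.*

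*(a) Let $B=\{b_1<\dots<b_n\}$ and $c_B=(b_n-b_1)/(2b_n-b_1)$. Then*
$$c_B\,e^{-\Lambda}\le R_\Lambda(B)\le en^2\,e^{-\Lambda}.$$
*The lower bound holds already for one prior known to the designer.*

*(b) Suppose a scheme on $n$ type labels satisfies $U^*-\Lambda U\le W/10$ at zero cost, for every prior and every assignment of distinct valuations to the labels. Then $\Lambda\ge\lfloor\log_2n\rfloor/3000$.*

Part (b) uses the following lemma.

**Lemma 2.** *Let $k\in\mathbb R^n_+$ have average one, and put its entries in uniformly random order. For $0\le j<\lfloor\log_2n\rfloor$, let $\alpha_j$ be the average of the first $2^j$ entries and $\beta_j$ the average of the next $2^j$. Then*
$$\sum_j\mathbb E\big[\beta_j\mathbf 1\{\alpha_j\ge2\beta_j\}\big]\le300.$$

**Proof of Theorem 2.** (a) The upper bound follows from Theorem 1 and $W\le V$.

For the lower bound, let $q(b_n)=b_1/b_n$ and $q(b_1)=1-b_1/b_n$. Put
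$$u=b_1q(b_1)=(b_n-b_1)q(b_n)=c_BV(q).$$
Write the cost as $s=(1-a)b_1$ with $0<a\le1$. The price $b_n$ is then optimal for $q$, so $U^*=ua$.

Represent a scheme by multipliers with mean one. The price $b_1$ is optimal in $kq$ only if $k(b_n)\le ak(b_1)$. Hence
$$U\le u\,\mathbb E\big[k(b_n)\mathbf 1\{k(b_n)\le ak(b_1)\}\big].$$
For $0<a_0\le1$, let $\nu$ be the measure on $[a_0,1]$ with density $a^{-2}$ and an additional unit atom at $1$. Its total mass is $1/a_0$, and $\nu([h,1])\le1/h$ for all $h>0$. Integrating over $a$ gives
$$\int U^*\,d\nu=u\Big(1+\ln\frac1{a_0}\Big),\qquad\int U\,d\nu\le u\,\mathbb E\,k(b_1)=u.\tag{5}$$
With $a_0=e^{-\Lambda}$ we get $\int(U^*-\Lambda U)\,d\nu\ge u$. So some cost has $U^*-\Lambda U\ge ue^{-\Lambda}$.

(b) Let $X=\lfloor\log_2n\rfloor$ and $0<\eta\le1/5$. Order the labels at random and draw $j$ uniformly from $\{0,\dots,X-1\}$. Spread mass $1$ evenly over the first $2^j$ labels, with valuations in $[1,1+\eta]$. Spread mass $3$ evenly over the next $2^j$ labels, with valuations in $[2,2+\eta]$. The other labels get no mass. Then $W=7+O(\eta)$ and $U^*=1+O(\eta)$.

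In the market $kq$, a price below $2$ is optimal only if $(1+\eta)(\alpha_j+3\beta_j)\ge6\beta_j$. This implies $\alpha_j\ge2\beta_j$. Therefore
$$\bar S(kq)\le3\beta_j\mathbf 1\{\alpha_j\ge2\beta_j\}+\eta(\alpha_j+3\beta_j).$$
By (3) and Lemma 2, the average of $U$ over the random market is at most $900/X+4\eta$. Letting $\eta\to0$ gives $1-900\Lambda/X\le7/10$. ∎

We can now determine the competitive ratio to first order. Let $\Gamma(\theta)$ be the infimum of the numbers $\Gamma$ for which some scheme satisfies $U\ge U^*/\Gamma$ at every $(q,s)$ with $U^*\ge\theta W$.

**Corollary 1.** *Fix a finite set $B$ with at least two valuations. As $\theta\to0$,*
$$\Gamma(\theta)=\ln(1/\theta)+O(\ln\ln(1/\theta)).$$
*The lower bound holds already for one prior known to the designer.*

**Proof.** Let $\lambda=\ln(en^2/\theta)$ and $\Lambda=\lambda+\ln\lambda$. Whenever $U^*\ge\theta W$, Theorem 1 gives $\Lambda U\ge(1-1/\lambda)U^*$. This proves the upper bound.

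For the prior in the proof of Theorem 2(a), every $a\in[\theta/c_B,1]$ has $U^*\ge\theta W$. Applying (5) with $a_0=\theta/c_B$ gives $\Gamma(\theta)\ge1+\ln(c_B/\theta)$. ∎

## 5 The Case of an Interval of Valuations

Now let $B=[1,H]$ with $H\ge2$. A prior may have any finite support in $B$, and the designer does not know the support. Write
$$\ell(H)=\ln\ln\ln(H+10^7),$$
so that $\ell(H)\ge1$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

**Theorem 3.** *For every $H\ge2$ and $0<\varepsilon\le1/2$ there is a scheme $\sigma$ on $[1,H]$ such that*
$$U(\sigma;q,s)\ge\frac{U^*(q,s)}{C\,(\ln(1/\varepsilon)+\ell(H))}\qquad\text{whenever }U^*(q,s)\ge\varepsilon V(q).$$

**Theorem 4.** *Let $J\ge2$ be an integer with $4J\le\log_2\log_2\log_2H$. There is an informed seller with zero cost, facing valuations in $[1,H]$ with mean $V$, such that:*

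1. *her expected profit without the designer's signal is at most $V/J$, so $\mathbb E\,U^*\ge(1-1/J)V$;*
2. *every scheme gives the buyer at most $CV/J$, even if it is tailored to the joint distribution of the valuation and the seller's type.*

**Corollary 2.** *For $H\ge2$ and $0<\varepsilon\le1/10$,*
$$\inf\{\Lambda\ge1:R_\Lambda([1,H])\le\varepsilon\}=\Theta\big(\ln(1/\varepsilon)+\ell(H)\big).$$
*The ordinary regret satisfies $R_1([1,H])=1-\Theta(1/\ell(H))$.*

**Proof.** Theorem 3 gives both upper bounds; for the second, take $\varepsilon=1/2$.

Theorem 2(a), applied to $\{1,2\}$, gives $R_\Lambda\ge e^{-\Lambda}/3$. Theorem 4, with $J$ as large as possible, gives $R_\Lambda\ge1-C\Lambda/\ell(H)$. If no $J\ge2$ is admissible, then $\ell(H)$ is bounded and this last inequality holds after enlarging $C$. The two inequalities give the lower bounds. ∎

### 5.1 The Upper Bound

Call $[2^j,2^{j+1})$ the $j$-th *octave*. The interval $[1,H]$ meets $m=1+\lfloor\log_2H\rfloor$ octaves. After decreasing $\varepsilon$ by a bounded factor, we may assume that $1/\varepsilon$ is an integer and is at least $10^4$. We use two kinds of schemes.

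- The *fine scheme* cuts each octave into $\varepsilon^{-2}$ equal cells. Each cell gets an independent equal-revenue multiplier with cap $\varepsilon^{-12}$. The mean is $\Lambda_0=1+12\ln(1/\varepsilon)$.
- For $g\ge0$, let $A_g=\varepsilon^{-2^{g+1}}$. The *sparse scheme* $\sigma^g$ gives each octave an independent multiplier $k$. It is zero with probability $1-1/A_g$. Otherwise it lies in $[A_g,A_g^{10}]$, with $\Pr(k\ge t)=1/t$ on that range. The mean is $1+9\ln A_g$.

Let $G=\lceil\log_2\log_2m\rceil$. None of these objects depends on $(q,s)$.

For the analysis, fix $(q,s)$ and scale $q$ so that $V(q)=1$. The *weight* $r_j$ of octave $j$ is its contribution to $V(q)$. Call the octave *high* if $2^j\ge2s$, and *light* if it is high and $r_j\le\varepsilon^8$. Let $w$ be the total weight of the light octaves. The fine scheme handles everything except the light octaves, and the sparse schemes handle those.

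**Lemma 3.** *The fine scheme satisfies $\Lambda_0U\ge U^*-w-\varepsilon/4$.*

**Lemma 4.** *If $U^*\ge\varepsilon$ and $w\ge U^*/2$, then $\sum_{g=0}^GU(\sigma^g;q,s)\ge c\,U^*$.*

**Proof of Theorem 3.** With probability $1/2$ use the fine scheme. Otherwise use $\sigma^g$ for a uniformly random $g\in\{0,\dots,G\}$. Tell the seller which scheme is used.

Suppose $U^*\ge\varepsilon$. If $w\le U^*/2$, Lemma 3 gives $U\ge U^*/(8\Lambda_0)$. Otherwise Lemma 4 gives $U\ge cU^*/(G+1)$. Finally, $\Lambda_0\le C\ln(1/\varepsilon)$ and $G+1\le C\ell(H)$. ∎

### 5.2 The Lower Bound

Set
$$X=2^J-1,\qquad D=X^3,\qquad n=X^D2^X,\qquad b_i=2^{i-1}\quad(1\le i\le n).$$
Since $\log_2n\le X^4<2^{4J}$, all these valuations lie in $[1,H]$.

Arrange the indices in a tree of *blocks*. The root is $\{1,\dots,n\}$. Each block of depth less than $D$ splits into $X$ equal consecutive children. Number the children $a=1,\dots,X$ from the highest valuations to the lowest. Put
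$$w_a=2^{-\lfloor\log_2a\rfloor},\qquad N_a=2^aw_a.$$
Then $w_a$ is nonincreasing, $aw_a<2$, $\sum_aw_a=J$, $N_1=2$ and $N_a\le2N_{a-1}$. Each $N_a$ divides the size of every block.

Draw a random market $q_\tau$ as follows.

1. Choose a depth uniformly from $\{0,\dots,D-1\}$, and then a uniformly random block $Q$ of that depth.
2. Cut child $a$ of $Q$ into $N_a$ equal *parts*. Draw one index uniformly from each part, independently. These indices have *level* $a$.
3. Give a drawn index $i$ of level $a$ the mass $q_\tau(b_i)=2^{-a}/b_i$.

At zero cost, $W(q_\tau)=J$. Also $\Pi(q_\tau)\le1$, because each index contributes at most $1/2$ to $W$ and consecutive valuations double.

**Lemma 5.** *For every fixed $k\in\mathbb R^n_+$ with average one, $\mathbb E_\tau\,\bar S(kq_\tau,0)\le C$.*

**Proof of Theorem 4.** Let the joint probability of $(\tau,b)$ be $\Pr(\tau)q_\tau(b)/Z$, where $Z$ is the normalizing constant. The seller observes $\tau$, so her belief is proportional to $q_\tau$. The mean valuation is $V=J/Z$, and her expected profit without a signal is at most $1/Z$.

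Represent any scheme by multipliers whose entries have average one. By (3) and Lemma 5, the buyer's expected surplus is at most $C/Z$. ∎

## 6 Extensions

We return to $n\ge2$ buyer types.

### 6.1 The Case of No Additive Loss

Randomizing $\Lambda$ gives a purely multiplicative guarantee, with no parameter to choose.

**Proposition 1.** *Draw $j\ge1$ with probability $1/(j(j+1))$, announce it, and run $\sigma_{2^j}$. For every $(q,s)$ with $U^*>0$,*
$$U\ge\frac{U^*}{4\lambda(2+\log_2\lambda)^2},\qquad\text{where }\lambda=\ln\frac{2en^2W}{U^*}.$$

**Proof.** For $j=\lceil\log_2\lambda\rceil$, Theorem 1 gives $U(\sigma_{2^j};q,s)\ge U^*/(4\lambda)$. This $j$ is drawn with probability at least $(2+\log_2\lambda)^{-2}$. ∎

### 6.2 The Case of Quality Menus

As in Mussa and Rosen (1978), let the seller offer a menu of qualities $z\in[0,1]$, and let the buyer's utility be $bz$ minus his payment. The cost $\psi(z)$ is increasing, convex and continuously differentiable, with $\psi(0)=0$. The designer does not know it.

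Let $W$ be the first-best surplus and $\Pi$ the seller's profit without a signal. Here $W-\Pi$ need not be attainable even by a fully informed designer (Haghpanah and Siegel, 2022). The score scheme nevertheless competes with it.

**Proposition 2.** *For every prior and every such $\psi$, the score scheme satisfies*
$$W-\Pi-\Lambda U\le n^2e^{1-\Lambda}W.$$

**Proof.** We use the standard decomposition into quality increments. In a market $x$, any menu induces qualities that are nondecreasing in the valuation. Let $p(z)$ be the lowest valuation in the support that receives quality at least $z$. If there is none, let $p(z)$ be a price above all valuations.

The incentive constraints leave type $b$ a surplus of at least $\int_0^1(b-p(z))^+dz$. So the profit is at most
$$\int_0^1(p(z)-\psi'(z))\,x([p(z),\infty))\,dz\ \le\ \int_0^1\Pi(x,\psi'(z))\,dz.$$
Monopoly prices can be chosen nondecreasing in the cost. Selling each increment $dz$ at such a price for the cost $\psi'(z)$ therefore attains the right side.

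It follows that, in every optimal menu, $p(z)$ is a monopoly price for almost every $z$. Buyer surplus is then at least $\int_0^1S(x,\psi'(z))\,dz$. Also $W=\int_0^1W(q,\psi'(z))\,dz$. Now take the last inequality in the proof of Theorem 1 at $s=\psi'(z)$ and integrate over $z$. ∎

## 7 Discussion

The BBM segmentation is tuned to the seller's indifference conditions. Equal-revenue noise replaces this tuning: the chance of crossing an indifference threshold falls at exactly the rate at which the guaranteed gain from crossing it grows. The resulting scheme needs no market data, so it can be run on each buyer's record separately. Its likelihood ratios are at most $e^{\Lambda-1}$, so it is also $(\Lambda-1)$-locally differentially private.

Our results also separate two kinds of uncertainty about the seller. With a known prior, an unknown cost causes regret of at most a $1/e$ fraction of the mean valuation (Arieli et al., 2024). Unknown data about the buyer can cause regret approaching the entire mean valuation, although only at a triple-logarithmic rate in the range of valuations.

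**Future directions.** We have not determined the leading constant of $\ln(1/\varepsilon)$ for an interval of valuations. Theorem 4 concerns a single scheme offered to all seller types, and it is open whether a menu of schemes can beat the triple logarithm. It is also open whether a form of Lemma 1 holds for auctions with several buyers.

## Appendix A: Omitted Proofs

### A.1 Proof of Lemma 1

Discard the empty cells and number the others $1,\dots,N$ from the lowest to the highest. Every market considered below has its optimal prices in the support of $q$. For such a market $y$, let $c(y)$ be the cell containing its highest optimal price, and let $y^j$ be its restriction to cell $j$. Define
$$\Phi_i(y)=U^*(y)-\sum_{j:\ i<j<c(y)}W(y^j),\qquad y_i=\sum_{j\le i}q^j+\sum_{j>i}k_jq^j.$$
The quantity $U^*(y)$ equals $S(y)$ plus the deadweight loss at the highest optimal price. Therefore
$$\Phi_i\ge0,\qquad\Phi_N(y_N)=U^*(q),\qquad\Phi_0(y_0)=S(x)+\Delta(x).$$

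Fix $i$ and condition on $k_{i+1},\dots,k_N$. Write $y=y_i$, $r=W(q^i)$ and $y(t)=y+(t-1)q^i$, so that $y_{i-1}=y(k_i)$. Raising $t$ leaves the profits of prices in cells above $i$ unchanged. It weakly raises the profits of the other prices in the support.

*Case 1: $c(y)\le i$.* Then $c(y(t))\le i$ for all $t\ge1$. By monotonicity,
$$\Phi_{i-1}(y(t))=U^*(y(t))\ge U^*(y)=\Phi_i(y).$$

*Case 2: $c(y)>i$.* Consider the best profit in $y(t)$ among prices in cells $1,\dots,i$. It is continuous, nondecreasing and unbounded in $t$, and at $t=1$ it is at most $\Pi(y)$. Let $t^*\ge1$ be the largest $t$ at which it is at most $\Pi(y)$.

For $1\le t\le t^*$, neither the highest optimal price nor the optimal profit changes. So $U^*(y(t))=U^*(y)+(t-1)r$. Cell $i$ contributes $tr$ to the sum subtracted in $\Phi_{i-1}$. Hence
$$\Phi_{i-1}(y(t))=\Phi_i(y)-r.$$
For $t>t^*$ we have $c(y(t))\le i$. Monotonicity gives
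$$\Phi_{i-1}(y(t))=U^*(y(t))\ge U^*(y(t^*))=U^*(y)+(t^*-1)r\ge\Phi_i(y)-r+t^*r.$$
If $t^*<L$, then $\Pr(k_i>t^*)=1/t^*$. Thus
$$\mathbb E_{k_i}\,\Phi_{i-1}(y(k_i))\ge\Phi_i(y)-r\,\mathbf 1\{t^*\ge L\}.$$
Finally, $t^*\ge L$ implies
$$W(x)\ge W(y)\ge\Pi(y)=\Pi(y(t^*))\ge t^*\,\Pi(q^i)\ge L\,\Pi(q^i).$$

Combining the two cases and taking expectations gives
$$\mathbb E\,\Phi_{i-1}(y_{i-1})\ge\mathbb E\,\Phi_i(y_i)-W(q^i)\Pr\big(W(x)\ge L\,\Pi(q^i)\big).$$
Chaining these inequalities from $i=N$ down to $i=1$ proves (4). If $L=\infty$, the event $t^*\ge L$ never occurs. ∎

### A.2 Proof of Lemma 2

Let $X=\lfloor\log_2n\rfloor$, and let $\alpha_X$ be the average of the first $2^X$ entries. For $j<X$, the pair $(\alpha_j,\beta_j)$ is exchangeable and $\alpha_{j+1}=(\alpha_j+\beta_j)/2$. Put $M_j=\mathbb E[\sqrt{\alpha_j}\,\mathbf 1\{\alpha_j\ge2\beta_j\}]$.

The difference $\sqrt{(\alpha+\beta)/2}-(\sqrt\alpha+\sqrt\beta)/2$ is always nonnegative. It decreases in $\beta$ on $[0,\alpha]$, and evaluating it at $\beta=\alpha/2$ shows that it is at least $\sqrt\alpha/100$ when $\alpha\ge2\beta$. Therefore
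$$\sum_jM_j\le100\sum_j\big(\mathbb E\sqrt{\alpha_{j+1}}-\mathbb E\sqrt{\alpha_j}\big)\le100\,\mathbb E\sqrt{\alpha_X}\le100.$$

It remains to show that $\mathbb E[\beta_j\mathbf 1\{\alpha_j\ge2\beta_j\}]\le3M_j$. On the event $\beta_j\le4$ we have $\beta_j\le2\sqrt{\beta_j}$, so this event contributes at most $2M_j$.

Now condition on the second group of entries, with $\beta_j>4$. The remaining entries have average at most one, so $\alpha_j$ has conditional mean at most one. By Markov's inequality, $\alpha_j\ge2\beta_j$ has conditional probability at most $1/(2\beta_j)$, and $\alpha_j\le2$ has conditional probability at least $1/2$. The event $\beta_j>4$ therefore contributes at most
$$\tfrac12\Pr(\beta_j>4)\le\Pr(\beta_j>4,\ \beta_j\ge2\alpha_j)\le M_j,$$
where the last step uses exchangeability. ∎

### A.3 Proof of Lemma 3

Put $\delta=\varepsilon^2$ and $L=\varepsilon^{-12}$. Each cell has width at most $\delta b$ for every valuation $b$ in it. Discard the valuations at most $s$. If none remain, then $U^*=0$ and we are done. Otherwise we bound the two error terms in Lemma 1.

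*The term $\Delta$.* Let $p$ be the highest optimal price of $x$, and let $p'$ be the lowest valuation of its support in the same cell. Optimality of $p$ gives
$$(p'-s)\,x([p',p))\le(p-p')\,x([p,\infty))\le\delta p\,x([p,\infty)).$$
Each $b\in[p',p)$ satisfies $b-s\le(p'-s)+\delta b$. Hence $\Delta(x)\le\delta V(x)$, and so $\mathbb E\,\Delta(x)\le\delta\Lambda_0$.

*The sum in (4).* Cells in light octaves contribute at most $w$. Cells with $W(q^i)<2\delta V(q^i)$ contribute at most $2\delta$.

For any other nonempty cell, pricing at its lowest valuation shows that
$$\Pi(q^i)\ge W(q^i)-\delta V(q^i)\ge W(q^i)/2.$$
Since $\mathbb E\,W(x)\le\Lambda_0$, Markov's inequality bounds the term of such a cell by $2\Lambda_0/L$.

At most $\varepsilon^{-8}$ octaves have weight above $\varepsilon^8$. At most two octaves that are not high contain a valuation above $s$. So there are at most $3\varepsilon^{-10}$ such cells, and together they contribute at most $6\Lambda_0\varepsilon^2$.

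By (3) and (4),
$$\Lambda_0U\ge U^*-w-(7\Lambda_0+2)\varepsilon^2.$$
The last term is at most $\varepsilon/4$ because $1/\varepsilon\ge10^4$. ∎

### A.4 Proof of Lemma 4

We use the following observation twice. If every octave from $j$ upward has weight at most $T$ in some market, then every price $p\ge2^j$ earns at most
$$(1+1+\tfrac12+\tfrac14+\cdots)\,T=3T.\tag{6}$$

Let *group $g$* consist of the high octaves with $A_g^{-8}<r_j\le A_g^{-4}$, and let $v_g$ be its total weight. Since $A_{g+1}=A_g^2$, the groups partition the light octaves of positive weight.

Call group $g$ *significant* if $v_g\ge1/A_g$. The other groups have total weight at most $2\varepsilon^2$. Hence
$$\sum_{g\text{ significant}}v_g\ge U^*/2-2\varepsilon^2\ge U^*/4.\tag{7}$$
A significant group satisfies $1/A_g\le mA_g^{-4}$. This implies $A_g\le m$, and so $g\le G$.

Let $\bar v_g\ge v_g$ be the total weight of the high octaves with $A_g^{-11}<r_j\le A_g^{-1/2}$. We claim that every significant group satisfies
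$$U(\sigma^g;q,s)\ge c\,v_g^2/\bar v_g.\tag{8}$$

Write $A=A_g$ and $T=4\bar v_g$, so that $4/A\le T\le4$. Fix an octave $j$ in the group. Let $u_j$ be the total weight of the group's octaves $i\le j-2$. Consider three independent events.

1. *Every high octave $h\ge j-1$ other than $j$ has $r_hk_h\le T$.* Octaves with $r_h\le A^{-11}$ always satisfy this. At most $A^{1/2}$ octaves have $r_h>A^{-1/2}$, and their multipliers are all zero except with probability at most $A^{-1/2}\le1/4$. For the remaining octaves, the failure probabilities sum to at most $\bar v_g/T=1/4$. So the event has probability at least $1/2$.

2. *Some octave $i\le j-2$ of the group has $r_ik_i>12T$.* Each threshold $12T/r_i$ lies in $[A,A^{10})$, so it is exceeded with probability $r_i/(12T)$. The event has probability at least $1-e^{-u_j/(12T)}\ge u_j/(24T)$.

3. *The multiplier $k_j$ is at most $A^3$.* This implies $r_jk_j\le T$. Moreover, $\mathbb E[k_j\mathbf 1\{k_j\le A^3\}]=2\ln A$.

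Suppose all three events occur. The octave $i$ from the second event is high, so all octaves above it are high too. By (6), prices of at least $2^{j-1}$ earn at most $3T$ in $kq$. The price $2^i$ earns at least
$$(2^i-s)\,\frac{r_ik_i}{2^{i+1}}\ge\frac{r_ik_i}{4}>3T.$$
Thus every optimal price is below $2^{j-1}$, and the buyers in octave $j$ receive at least $r_jk_j/2$. By (3),
$$U(\sigma^g;q,s)\ge\frac{2\ln A}{1+9\ln A}\sum_j\frac{r_ju_j}{96\,T}.$$
Since each octave of the group has weight at most $A^{-4}$,
$$\sum_jr_ju_j\ge\tfrac12\big(v_g^2-3A^{-4}v_g\big)\ge v_g^2/4.$$
This proves (8).

Let $Z$ be the total weight of the high octaves with $r_j\le\varepsilon$. Only these octaves are counted in the $\bar v_g$. Each is counted at most five times, because $\ln A_g$ doubles with $g$ and must lie in an interval whose endpoints have ratio $22$. So $\sum_g\bar v_g\le5Z$.

The restriction of $q$ to these octaves has gains from trade at least $Z/2$. By (6), its profit is at most $3\varepsilon$. Monotonicity gives $U^*\ge Z/2-3\varepsilon$, and hence $Z\le8U^*$.

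Finally, (7), (8) and the Cauchy–Schwarz inequality give
$$\sum_{g=0}^GU(\sigma^g;q,s)\ge c\,\frac{(U^*/4)^2}{40\,U^*}=\frac{c}{640}\,U^*.\qquad∎$$

### A.5 Proof of Lemma 5

For a drawn index $u$ of level $a$, let $z_u=2^{-a}k_u$ be its contribution to $W(kq_\tau)$. If all $z_u$ vanish, the surplus is zero. Otherwise the lowest optimal price is $b_t$ for some drawn index $t$.

The profit at $b_t$ equals $z_t$ plus half the profit at $2b_t$. Hence $z_t\ge\Pi(kq_\tau)/2$. It follows that
$$z_u\le2z_t\ \text{ for every drawn }u,\qquad\bar S(kq_\tau)\le\sum_{u>t}z_u.\tag{9}$$
Every $u$ in the sum has level at most that of $t$.

**Classes.** Call an index $i$ *tiny* if $k_i<1/n$. Otherwise its *class* is $\lfloor\log_2k_i\rfloor$. Since $k_i\le n$, there are at most $2\log_2n+2\le3X^4$ classes.

For a block $Q$ of depth less than $D$, let $\rho_y$ be the fraction of its indices that have class $y$. Let $\rho_{a,y}$ be that fraction in child $a$. Then $\rho_y$ is the average of the $\rho_{a,y}$, so $\rho_{a,y}\le X\rho_y$. Put $\eta=4^{-X}$. In $Q$, a class $y$ and its indices are called

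- *rare* if $\rho_y<\eta$;
- *good* if $\rho_y\ge\eta$ and $\rho_y/2\le\rho_{a,y}\le2\rho_y$ for all $a$;
- *bad* otherwise.

Let $\kappa$ be the average of $k$ on $Q$, and let $\beta=\sum_{y\text{ bad}}2^y\rho_y$. Then $\sum_y2^y\rho_y\le\kappa$, and $\mathbb E\,\kappa=1$ over the random block.

Step 1 shows that $\mathbb E[X\beta]\le40$. Steps 2 and 3 show that, given $Q$, the expected surplus is at most $C(1+\kappa+X\beta)$. Together these prove the lemma.

**Step 1: Bad classes have little mass.** Let $\phi(v)=(v+\eta)\ln(1+v/\eta)-v$. This function is nonnegative and convex on $[0,1]$, with
$$\phi(0)=0,\qquad\phi''(v)=\frac1{v+\eta},\qquad\phi(1)\le\ln(1+1/\eta)\le2X.$$

If $y$ is bad in $Q$, some child has $|\rho_{a,y}-\rho_y|\ge\rho_y/2$. At that point, $\phi$ exceeds its tangent at $\rho_y$ by at least
$$\frac{(\rho_y/2)^2}{2(3\rho_y/2+\eta)}\ge\frac{\rho_y}{20}.$$
So in every block of depth less than $D$,
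$$\frac1X\sum_a\phi(\rho_{a,y})-\phi(\rho_y)\ge\frac{\rho_y}{20X}\,\mathbf 1\{y\text{ bad}\}.$$

Average this inequality over the blocks of each depth, and sum over the depths $0,\dots,D-1$. The left side telescopes. Since $0\le\phi(v)\le v\phi(1)$, the result is at most $2X\rho_y(\text{root})$.

Now multiply by $2^y$, sum over $y$, and use $\sum_y2^y\rho_y(\text{root})\le1$. We obtain $D\,\mathbb E\beta\le40X^2$, that is, $\mathbb E[X\beta]\le40$.

**Step 2: Exceptional terms.** From now on fix $Q$. We bound three groups of terms $z_u$ in the sum in (9).

*Either $u$ or $t$ is tiny.* In both cases $z_u\le1/n$, using (9) in the second. These terms total at most $1$.

*Either $u$ or $t$ is rare.* By (9), these terms total at most $3\sum_{u\ne u'}z_u\mathbf 1\{u'\text{ rare}\}$, where the sum is over ordered pairs of drawn indices. The expected number of rare drawn indices is at most
$$2^{X+1}\cdot3X^4\cdot X\eta=6X^52^{-X}.$$
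Also $\mathbb E\sum_uz_u\le X\kappa$, because $w_a\le1$. Different parts are sampled independently. So the expected total is at most $18X^62^{-X}\kappa\le C\kappa$.

*The index $u$ is bad.* The expected total is at most
$$\sum_aw_a\sum_{y\text{ bad}}2^{y+1}\rho_{a,y}\le2X\beta.$$

**Step 3: Main terms.** In the remaining terms, $u$ is good and $t$ is good or bad.

Define the *height* of a drawn index that is not tiny as its class minus its level. This equals $\lfloor\log_2z_u\rfloor$. If $t$ has height $h-1$, then by (9) no drawn index has height above $h$.

Let $\tilde\rho_y=\rho_y$ if $y$ is good, and $\tilde\rho_y=0$ otherwise. For integers $h$, define
$$f(h)=\sum_{a=1}^XN_a\tilde\rho_{h+a},\qquad F(h)=\sum_{h'>h}f(h'),\qquad g(h)=\sum_{y\le h}2^{y-h}\tilde\rho_y.$$
Fix $h$ and a level $a$. We need three estimates.

(i) Let $y=h-1+a$. Put $\gamma_a(h)=2^y\rho_{a,y}$ if $y$ is good or bad, and $\gamma_a(h)=0$ otherwise. The expected number of good or bad drawn indices of level $a$ and height $h-1$ is $2^{1-h}w_a\gamma_a(h)$. For fixed $h$, different levels correspond to different classes. Hence
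$$\sum_a\gamma_a(h)\le2\kappa+X\beta.$$

(ii) Consider the good drawn indices of level at most $a$ and height at most $h$. The expected sum of their $z_u$ is at most
$$4\sum_y2^y\tilde\rho_y\sum_{a'=\max(1,\,y-h)}^{a}w_{a'}\ \le\ 4a\,2^h\big(f(h)+g(h)\big).$$
Indeed, for $y\le h$ the inner sum is at most $a$. For $1\le y-h\le a$ it is at most $aw_{y-h}$, and $2^yw_{y-h}=2^hN_{y-h}$. For larger $y$ it is empty.

(iii) The expected number of good drawn indices of height above $h$ is at least $F(h)/2$. Ignoring any two given parts lowers this expectation by at most $2$. By independence, the probability that none of the other parts yields such an index is at most $e^{2-F(h)/2}$.

We now sum over the height $h-1$ of $t$, the part containing $t$, and the distinct part containing $u$. The three estimates concern the part of $t$, the part of $u$, and all other parts, and these are independent. Since $aw_a<2$, the expected total of the main terms is at most
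$$16e^2\,(2\kappa+X\beta)\sum_h\big(f(h)+g(h)\big)e^{-F(h)/2}.\tag{10}$$

It remains to bound the last sum by a constant. First, $\sum_hg(h)=2\sum_y\tilde\rho_y\le2$.

Next, $N_1=2$ and $N_a\le2N_{a-1}$ give $f(h)\le2+2f(h+1)\le2+2F(h)$. Therefore $F(h-1)=F(h)+f(h)\le3F(h)+2$. It follows that
$$f(h)\,e^{-F(h)/2}\le e^{1/3}f(h)\,e^{-F(h-1)/6}\le e^{1/3}\int_{F(h)}^{F(h-1)}e^{-v/6}\,dv.$$
Summing over $h$ gives $\sum_hf(h)e^{-F(h)/2}\le6e^{1/3}$. So (10) is at most $C(\kappa+X\beta)$, which completes the proof. ∎
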